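# An Information-Geometric Ranking of Decision Tree Splitting Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Top-down decision tree learning is a form of boosting, and its known guarantees depend strongly on the splitting criterion. Whether the criterion affects the true worst-case size of the tree has been unclear since the analysis of Kearns and Mansour. We show that it does. If tests with advantage $\gamma$ are always available, the best trees reach error $\varepsilon$ with $\varepsilon^{-\kappa_*+o(1)}$ splits in the worst case, where $\kappa_*=2/\log_2\frac1{1-4\gamma^2}$. Among all smooth criteria with negative second derivative, only $\sqrt{q(1-q)}$ attains this exponent for every $\gamma$. For the standard families, the loss is governed by an $\alpha$-divergence that the criterion induces at nearly pure leaves. As $\gamma\to0$, the exponents of entropy and Gini exceed $\kappa_*$ by amounts tending to $(\frac23\ln2)^2$ and $(2\ln 2)^2$. As $\gamma\to\frac12$, spherical criteria stay within a constant factor of $\kappa_*$, flat criteria lose an iterated logarithm, and the exponents of hyperbolic criteria stay bounded away from zero although $\kappa_*$ vanishes. We also obtain the boosting rates of tempered losses in the range left open by Nock, Amid and Warmuth.

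## 1 Introduction

Decision trees are usually grown by repeatedly making the split that most reduces an impurity. CART measures impurity by the Gini index (Breiman et al., 1984) and ID3 by entropy (Quinlan, 1986). Kearns and Mansour (1999) showed that these procedures are boosting algorithms. If some test always has advantage $\gamma$ over guessing, error $\varepsilon$ is reached after $(1/\varepsilon)^{O(1/\gamma^2\varepsilon^2)}$ splits with Gini and $(1/\varepsilon)^{O(\log(1/\varepsilon)/\gamma^2)}$ with entropy. For the criterion $\sqrt{q(1-q)}$ they obtained $(1/\varepsilon)^{O(1/\gamma^2)}$.

These bounds have been read as a ranking of the criteria. Dietterich et al. (1996) examined it experimentally, and Nock and Nielsen (2004) found a similar ranking from a computational standpoint. The upper bounds have been extended to other criteria (Nock and Henecka, 2020) and to noisy data (Blanc et al., 2022). Nock et al. (2023) introduced tempered losses that span the known rates, and left the rates for temperatures $t\in(1,2)$ as an open question. However, upper bounds cannot show that one criterion is worse than another. We know of no lower bound under the weak hypothesis assumption that separates two of the three criteria.

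Our approach comes from work on exploration in reinforcement learning. Nedergaard and Morales (2025) use information monotonicity to reduce intrinsic rewards to concave functions. They then identify competing methods with values of a single geometric parameter $\alpha$, among which the Riemannian value $\alpha=0$ and the flat values $\alpha=\pm1$ are special. Splitting criteria are also concave functions, which suggests looking for their $\alpha$ and asking what it costs.

In this paper, we prove that the Riemannian criterion $\sqrt{q(1-q)}$ is the only smooth criterion with the optimal exponent $\kappa_*$. We then compute the exponent $\kappa_G$ of the standard criteria at both ends of the range of $\gamma$. Each entry below rests on matching upper and lower bounds, with $K=\ln\frac1{1/2-\gamma}$.

| Criterion | $\alpha$ | $\lim_{\gamma\to0}(\kappa_G-\kappa_*)$ | $\kappa_G$ as $\gamma\to\frac12$ |
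|---|---|---|---|
| Square root | $0$ | $0$ | $\sim 2\ln2/K$ |
| Entropy | $1$ | $(\frac23\ln2)^2\approx0.21$ | $\sim\ln K/K$ |
| Gini | $3$ | $(2\ln2)^2\approx1.92$ | $\to1$ |

## 2 Preliminaries

### 2.1 Top-down induction

An instance consists of a finite set with a probability distribution, a binary label for each point, and a class of binary tests. A leaf of a tree is described by the probabilities $(p,n)$ of reaching it with a positive and a negative label. We write
$$m=\min(p,n),\qquad M=\max(p,n),\qquad z=\sqrt{pn},\qquad L=\ln(p/n).$$
The leaf is impure if $m>0$. The error of the tree is the sum of $m$ over its leaves, and splitting never increases it.

A *criterion* is a continuous function $G$ on $[0,1]$ with $G(0)=G(1)=0$ that is smooth on $(0,1)$ with $G''<0$. The impurity of a leaf is $\Gamma(p,n)=(p+n)G(\frac p{p+n})$. At an impure leaf, a test acts as a *channel* $(a,b)$: it outputs 1 on a fraction $a$ of the positive mass and a fraction $b$ of the negative mass. Its *gain* is
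$$\Gamma(p,n)-\Gamma(ap,bn)-\Gamma\big((1-a)p,(1-b)n\big).$$
Following Kearns and Mansour, the algorithm starts from a single leaf and at each step splits with the leaf and test of largest gain.

### 2.2 Boosting

Let $\gamma\in(0,\frac12)$ and $\delta=\frac12-\gamma$. A *$\gamma$-instance* satisfies the weak hypothesis assumption: under every distribution on its points, some test disagrees with the label with probability at most $\delta$. Let $N_G(\gamma,\varepsilon)$ be the least number of steps after which every run on every $\gamma$-instance has error at most $\varepsilon$. The *boosting exponent* is
$$\kappa_G(\gamma)=\limsup_{\varepsilon\to0}\frac{\ln N_G(\gamma,\varepsilon)}{\ln(1/\varepsilon)}.$$
All our bounds hold however ties are broken. The benchmark is set by the symmetric channel $S_\gamma=(1-\delta,\delta)$, for which we define
$$\lambda=\ln\frac{1-\delta}\delta,\qquad B_\gamma=-\tfrac12\ln(1-4\gamma^2),\qquad \kappa_*(\gamma)=\frac{\ln2}{B_\gamma}.$$

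### 2.3 Information geometry

With $k=\frac{1+\alpha}2$, the $\alpha$-divergence between the two output distributions of a channel is
$$D^\alpha(a,b)=\frac{1-a^kb^{1-k}-(1-a)^k(1-b)^{1-k}}{k(1-k)}.$$
It is a multiple of the squared Hellinger distance for $\alpha=0$ and of the $\chi^2$-divergence for $\alpha=3$. At $\alpha=1$ its limit is $\mathrm{KL}(a\|b)$.

These divergences agree to second order, where they give the Fisher metric. At third order they differ by a multiple of the Amari–Čencov tensor (Eguchi, 1983). The geometry they induce on a simplex has curvature $\frac14(1-\alpha^2)$ (Amari and Nagaoka, 2000), so we call $|\alpha|<1$ *spherical*, $\alpha=1$ *flat* and $\alpha>1$ *hyperbolic*. Our proofs see this distinction at the boundary: as $b\to0$, $D^\alpha$ respectively stays bounded, grows logarithmically, or grows polynomially.

## 3 Invariant splitting criteria

### 3.1 Measuring the gain of a split

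Define the *weight* of a criterion by $W(L)=(q(1-q))^{3/2}|G''(q)|$, where $L=\ln\frac q{1-q}$. The classical representation $G(q)=\int_0^1\min\{q(1-s),(1-q)s\}|G''(s)|\,ds$ (Schervish, 1989; Reid and Williamson, 2011) becomes, in log-odds,
$$\Gamma(p,n)=\int\min\{pe^{-v/2},ne^{v/2}\}W(v)\,dv=z\int e^{-|v|/2}W(L+v)\,dv.\tag{1}$$
The gain of a channel is therefore $zW(L)D_L(a,b)$, where
$$D_L(a,b)=\int T_{a,b}(v)\,\omega_L(v)\,dv,\qquad\omega_L(v)=\frac{W(L+v)}{W(L)},\tag{2}$$
$$T_{a,b}(v)=e^{-|v|/2}-\min\{ae^{-v/2},be^{v/2}\}-\min\{(1-a)e^{-v/2},(1-b)e^{v/2}\}.$$
Exchanging the children if necessary, we may take $a\ge b$. Then
$$T_{a,b}(v)=\begin{cases}\big(ae^{-v/2}-be^{v/2}\big)_+,&v\ge0,\\ \big((1-b)e^{v/2}-(1-a)e^{-v/2}\big)_+,&v\le0,\end{cases}\tag{3}$$
and direct integration gives
$$\int T_{a,b}(v)e^{\alpha v/2}\,dv=D^\alpha(a,b).\tag{4}$$

Call a split *admissible* if $D_L(a,b)\ge D_L(S_\gamma)$. The minimax view of weak learning (Freund and Schapire, 1996) and information monotonicity give the following.

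**Lemma 3.1.** *On a $\gamma$-instance, a best split of an impure leaf is admissible.*

### 3.2 Unifying criteria through an index

We call $\beta=2(\ln W)'$ the *local index* of $G$. A criterion is *regular with index $\alpha>-1$* if:

- $W$ is even;
- $W(L)e^{-\alpha L/2}$ has a positive finite limit as $L\to-\infty$;
- $|\beta|\le|\alpha|$, and $\beta'$ and $\beta''$ are bounded.

Intuitively, a regular criterion ranks the tests at nearly pure leaves by the $\alpha$-divergence. Formally, $D_L(a,b)\to D^\alpha(a,b)$ as $L\to-\infty$ for $a,b\in(0,1)$, and
$$zW(L)\asymp m^kM^{1-k},\qquad e^{-|\alpha v|/2}\le\omega_L(v)\le e^{|\alpha v|/2}.\tag{5}$$
Since $T_{S_\gamma}$ is supported on $[-\lambda,\lambda]$ and has integral $4(1-e^{-B_\gamma})$,
$$e^{-|\alpha|\lambda/2}\le\frac{D_L(S_\gamma)}{4(1-e^{-B_\gamma})}\le e^{|\alpha|\lambda/2}.\tag{6}$$

The symmetric Beta family of Buja et al. (2005) has $W\propto\cosh(L/2)^{-\alpha}$ and is regular. It contains the square root ($\alpha=0$), entropy ($\alpha=1$) and Gini ($\alpha=3$).

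### 3.3 The unique optimal criterion

By (1), $W$ is constant exactly when $G\propto\sqrt{q(1-q)}$. This criterion ranks tests in a way that is invariant under reweighting the classes, as Drummond and Holte (2000) observed. We first record that it meets the benchmark. The order $1/\gamma^2$ is due to Kearns and Mansour, and $B_\gamma$ is the rate of boosting by majority (Freund, 1995).

**Proposition 3.2.** *No method of building trees from the given tests has worst-case exponent below $\kappa_*$. If $G$ is regular with $|\alpha|<1$, then $\kappa_G\le\ln2/\ln(1/\varrho)<\infty$, where*
$$\varrho=\min\Big\{e^{-B_\gamma+|\alpha|\lambda/2},\ 1-(1-|\alpha|)(1-e^{-B_\gamma})e^{-|\alpha|\lambda/2}\Big\}.$$
*In particular, the square root has exponent $\kappa_*$ for every $\gamma$.*

Our first main result is that the invariance is necessary.

**Theorem 3.3.** *Let $G$ be any criterion that is not a multiple of $\sqrt{q(1-q)}$. Then $\kappa_G(\gamma)>\kappa_*(\gamma)$ for all sufficiently small $\gamma$. If $G$ is also regular, this holds for every $\gamma\in(0,\frac12)$.*

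Intuitively, wherever $\beta\ne0$ the criterion overvalues lopsided channels. It can then be offered a *decoy*, a test that it prefers to $S_\gamma$ although the test produces more leaves for the same reduction in error.

## 4 Boosting in curved geometries

### 4.1 Weak tests

Define $P(\alpha)=(\frac23\alpha\ln2)^2$.

**Theorem 4.1.** *If $G$ is regular with index $\alpha$, then*
$$\lim_{\gamma\to0}\big(\kappa_G(\gamma)-\kappa_*(\gamma)\big)=\begin{cases}P(\alpha),&\alpha\ge0,\\P(\alpha)+\alpha^2,&-1<\alpha<0.\end{cases}$$

Here $\kappa_*=\frac{\ln2}{2\gamma^2}-\ln2+O(\gamma^2)$. The Fisher metric thus fixes the leading term for all regular criteria, and the Amari–Čencov tensor contributes $P(\alpha)$. The extra $\alpha^2$ has a different cause. A criterion of negative index also chooses the wrong leaves, spending splits on those that are already nearly pure.

### 4.2 Strong tests

When tests are accurate, the criteria separate at leading order. Let $K=\ln(1/\delta)$, so that $\kappa_*\sim2\ln2/K$ as $\gamma\to\frac12$.

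**Theorem 4.2.** *Let $G$ be regular with index $\alpha$, and let $\gamma\to\frac12$.*

1. *(Spherical.) If $|\alpha|<1$, then $\kappa_*\le\kappa_G\le(1+o(1))\,\kappa_*/(1-|\alpha|)$.*
2. *(Flat.) If $\alpha=1$, then $\kappa_G\sim\ln K/K$.*
3. *(Hyperbolic.) If $\alpha>1$, then $\kappa_G\to\frac{\alpha-1}2$. Moreover, $\kappa_G(\gamma)\ge\frac{\alpha-1}2$ for every $\gamma$.*

The ratio $\kappa_G/\kappa_*$ therefore stays bounded exactly when the curvature is positive. In particular, no fixed power of the size of the square-root tree bounds the size of the entropy tree or the Gini tree for all $\gamma$.

### 4.3 Tempered losses

The tempered criterion of Nock et al. (2023), with temperature $t<2$, is twice the power mean of $q$ and $1-q$ of order $\nu=t-1$. We subtract its value at $q=0$, which changes no gain. For $\nu\neq0$,
$$|G''|\propto(q(1-q))^{\nu-2}\big(q^\nu+(1-q)^\nu\big)^{1/\nu-2},\qquad\text{so}\qquad W\propto\cosh(\nu L/2)^{1/\nu-2}.$$
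The criterion is thus regular, with $\alpha=3-2t$ for $t<1$ and $\alpha=2t-3$ for $1<t<2$. At $t=1$ it is the square root. Substituting these indices in the results above answers the question of Nock et al.

**Corollary 4.3.** *For $t\in(1,2)$, the exponent is finite for every $\gamma$. It is at most $(1+o(1))\kappa_*/(1-|2t-3|)$ as $\gamma\to\frac12$, and as $\gamma\to0$ it equals*
$$\kappa_*+\big((\tfrac23\ln2)^2+\mathbb 1[t<\tfrac32]\big)(2t-3)^2+o(1).$$
*For $t<1$, the exponent equals $\kappa_*+P(3-2t)+o(1)$ as $\gamma\to0$ and tends to $1-t$ as $\gamma\to\frac12$. For every $\gamma$, the optimal temperatures are exactly $t=1$ and $t=\frac32$.*

## 5 Toy example

Suppose positives have probability $q_0=10^{-6}$. There is an unlimited supply of two kinds of tests, independent given the label. Symmetric tests err with probability $\delta=10^{-2}$. Decoys fire on a fraction $a=10^{-4}$ of the positives and never on a negative. Lemma A.2 turns such descriptions into finite $\gamma$-instances.

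At a leaf with positive fraction $q$, Gini ranks tests by $(a-b)^2/(\tau(1-\tau))$, where $\tau=qa+(1-q)b$. Symmetric tests score less than $1/\delta=100$. Decoys score at least $a/q\ge100$ whenever $q\le q_0$. Gini therefore uses only decoys, and its error after $N$ steps is $q_0(1-a)^N$. It needs almost 30,000 splits to reach $q_0/20$.

The square root uses only symmetric tests and fills the tree level by level. At depth four, its error is at most $(1-0.99^4)q_0+10^{-8}<q_0/20$. This takes 15 splits.

## 6 Conclusion

The splitting criterion changes the boosting exponent of top-down induction, and only the Riemannian criterion is optimal for every advantage. For both weak and strong tests, the square root is strictly better than entropy, which is strictly better than Gini. This is the order that the bounds of Kearns and Mansour suggested, although the true gaps are polynomial in $1/\varepsilon$.

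### 6.1 Choosing a splitting criterion

The choice matters most when accurate tests exist and the classes are very unbalanced. Among regular criteria, only the spherical ones then have exponents within a constant factor of the best. Making a criterion steeper at the endpoints than the square root makes it worse.

Our results concern worst-case error on the distribution used to grow the tree, as $\varepsilon\to0$, with leaves chosen by largest gain. We have not determined the exact exponents of entropy and Gini at intermediate $\gamma$, or the sharp constant in the spherical case of Theorem 4.2.

## Appendix A: Potentials and decoys

Exponents $\kappa$ and $\theta$ are always linked by $\theta=\kappa/(1+\kappa)$, and likewise $\kappa_*$ and $\theta_*$. Positive constants $c,C$ may change from line to line. They may depend on $\gamma$ when $\gamma$ is fixed, but not in estimates where $\gamma$ tends to $0$ or $\frac12$. For a channel, write
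$$\lambda_1=\ln\frac ab,\quad\lambda_0=\ln\frac{1-a}{1-b},\quad x=\sqrt{ab},\quad y=\sqrt{(1-a)(1-b)},\quad B=-\ln(x+y).$$
A split sends $(z,L)$ to $(xz,L+\lambda_1)$ and $(yz,L+\lambda_0)$.

For $0<b<a<1$, let $r\in(0,1)$ solve $r\lambda_1+(1-r)\lambda_0=0$, so that $\mathrm{KL}(r\|a)=\mathrm{KL}(r\|b)$. With $H$ the binary entropy in nats, define
$$Q(a,b)=\frac{H(r)}{\mathrm{KL}(r\|a)}.$$
Note that $Q(S_\gamma)=\kappa_*$.

**Lemma A.1 (Potentials).** *Fix $\gamma$, a regular $G$ and $\theta\in(0,1)$. Let $\phi(p,n)\ge0$ be continuous. Suppose that no admissible split increases the sum of $\phi$ over the leaves, and that at impure leaves*
$$\Gamma\le C\phi\cdot(zW(L))^{1-\theta}.\tag{7}$$
*Then the total impurity after $N$ steps is $I_N=O(N^{-1/\kappa})$, uniformly over $\gamma$-instances, and $\kappa_G\le\kappa$.*

*Proof.* Suppose $I_{N+1}>0$, and let $g$ be the gain of step $N+1$. By Lemma 3.1 and (6), $g\ge czW(L)$ at every impure leaf. All earlier splits were admissible, so $\sum\phi\le C$. Summing (7) gives $I_N\le Cg^{1-\theta}$, that is, $g\ge cI_N^{1+\kappa}$. By convexity,
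$$I_{N+1}^{-\kappa}=(I_N-g)^{-\kappa}\ge I_N^{-\kappa}+\kappa gI_N^{-1-\kappa}\ge I_N^{-\kappa}+c\kappa.$$
This bounds $I_N$. The error is $O(I_N)$ because $\Gamma(p,n)\ge\Gamma(m,m)=m\Gamma(1,1)$. ∎

An *ideal instance* has infinitely many tests with channel $S_\gamma$, and possibly infinitely many decoys with one other channel, all independent given the label.

**Lemma A.2 (Realization).** *Let $G$ be any criterion. If every run on an ideal instance has error above $\varepsilon$ after $N$ steps, the same holds on some $\gamma$-instance. This remains true with arbitrary trees of $N$ splits in place of runs.*

*Proof.* Keep $N$ decoys. Replace the symmetric tests by $R$ tests, of which a uniformly random subset of size $\lceil(1-\delta)R\rceil$ is correct, independently of everything else. A point consists of the label, the decoy outputs and this subset. Every point is classified correctly by at least a fraction $1-\delta$ of these $R$ tests. By averaging, this is a $\gamma$-instance.

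The *pattern* of a run records at each step the leaf that is split, and whether the test is a new decoy, a new symmetric test, or a repeat of a given test on the path to that leaf. There are finitely many patterns. For each one, the leaf masses converge to their ideal values as $R\to\infty$.

Suppose that for infinitely many $R$ some run has error at most $\varepsilon$. Then one pattern does so infinitely often. Gains and errors are continuous in the masses, so this pattern is a run on the ideal instance with error at most $\varepsilon$, a contradiction. For arbitrary trees, ignore the gains. ∎

**Lemma A.3 (Counting).** *Let $G$ be regular, $0<b<a<1$ and $D^\alpha(a,b)>D^\alpha(S_\gamma)$. Then $\kappa_G(\gamma)\ge Q(a,b)$. If $\alpha<0$, then also, for every $s\in(0,r]$,*
$$\kappa_G(\gamma)\ge(1+Q(a,b))\frac{H(s)}{A(s)},\qquad A(s)=H(s)+k\,\mathrm{KL}(s\|a)+(1-k)\,\mathrm{KL}(s\|b).$$

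*Proof.* Choose $L_0\le0$ such that $D_L(a,b)>D_L(S_\gamma)$ for all $L\le L_0$. Take the ideal instance with decoy $(a,b)$ and root log-odds $L_0$, and let $p_0$ be the positive mass of the root. A repeated test has zero gain, so every split at $L\le L_0$ uses a new decoy.

Give the letters 1 and 0 the values $\lambda_1$ and $\lambda_0$. For $s\le r$, a word of length $\ell$ with $\lfloor s\ell\rfloor$ ones has nonpositive sum. Let $\mathcal W_\ell(s)$ be the set of such words whose prefix sums are all nonpositive. Rotating a word to begin just after its largest prefix sum puts it in this set, as in the cycle lemma (Dvoretzky and Motzkin, 1947). Hence $|\mathcal W_\ell(s)|=e^{\ell H(s)+o(\ell)}$.

Follow a word of $\mathcal W_\ell(r)$ down the tree. Every node it meets has $L\le L_0$. Unless it ends at an internal node of depth $\ell$, it reaches a leaf, whose error is its positive mass. That mass is the sum of $p_0a^{\#1}(1-a)^{\#0}$ over all words of length $\ell$ extending the leaf. So each word of $\mathcal W_\ell(r)$ that reaches a leaf contributes
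$$\pi_\ell=p_0a^{\lfloor r\ell\rfloor}(1-a)^{\ell-\lfloor r\ell\rfloor}\asymp e^{-\ell(H(r)+\mathrm{KL}(r\|a))}$$
to the error. While at least half of these words reach leaves,
$$\text{error}\ge e^{-\ell\,\mathrm{KL}(r\|a)-o(\ell)}.\tag{8}$$
This is the case for $\lfloor|\mathcal W_\ell(r)|/2\rfloor$ steps. Lemma A.2 and $\ell\to\infty$ give the first claim.

Now let $\alpha<0$. A node addressed by a word of $\mathcal W_\ell(r)$ has $L=L_0+O(1)$, so its impurity is less than $g:=C\pi_\ell$. Thus (8) holds as long as all gains so far have been at least $g$.

A node addressed by a word of $\mathcal W_j(s)$ has $p^kn^{1-k}\asymp e^{-jA(s)}$, and this quantity is larger at its ancestors. By (5) and (6), all these nodes offer gain at least $g$, for a suitable $j=\ln(1/g)/A(s)-O(1)$. Before each of the first $N=|\mathcal W_j(s)|$ steps, some word of $\mathcal W_j(s)$ still reaches a leaf. So those steps all have gain at least $g$, and (8) holds after them. The second claim follows from
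$$\ln N=\ell\,(H(r)+\mathrm{KL}(r\|a))\frac{H(s)}{A(s)}+o(\ell).\qquad∎$$

**Lemma A.4 (Local expansion).** *Let $\gamma\to0$ along a sequence, with channels satisfying $a-b\sim2\gamma$ and $u:=1-a-b\to0$. Put $\xi=1-B/B_\gamma$. Let $\omega$ range over functions with $\omega(0)=1$ whose first three derivatives are uniformly bounded near 0, and write $\beta=2\omega'(0)$. Then*
$$\frac1{8\gamma^2}\int(T_{a,b}-T_{S_\gamma})\,\omega=\tfrac43\beta\gamma u-(1+o(1))\xi+o(\gamma^2+u^2).\tag{9}$$
*For $\kappa=\kappa_*+\tau$ with $\tau$ fixed,*
$$\frac{\ln(x^\theta+y^\theta)}{1-\theta}=\xi\ln2-\tfrac12u^2-2\tau\gamma^2+o(\gamma^2+u^2).\tag{10}$$

*Proof.* We have $B\sim B_\gamma\sim2\gamma^2$ and $\lambda_1\sim-\lambda_0\sim4\gamma$. By (3), $T_{a,b}$ equals $2x\sinh\frac{\lambda_1-v}2$ on $[0,\lambda_1]$, equals $2y\sinh\frac{v-\lambda_0}2$ on $[\lambda_0,0]$, and vanishes elsewhere. Its moments are
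$$\int T_{a,b}=4(1-e^{-B}),\qquad\int vT_{a,b}=\frac{x\lambda_1^3+y\lambda_0^3}6+O(\gamma^5),\qquad\int v^2T_{a,b}\sim\tfrac{64}3\gamma^4,$$
and $\int|v|^3T_{a,b}=O(\gamma^5)$. Write $a=h+d$ and $b=h-d$, with $h=\frac{1-u}2$ and $d\sim\gamma$. Then
$$x\lambda_1^3+y\lambda_0^3=8d^3\Big(\frac1{h^2}-\frac1{(1-h)^2}\Big)+O(\gamma^5)=(128+o(1))\gamma^3u+O(\gamma^5).$$
The same formulas hold for $S_\gamma$, with $u=0$. Expand $\omega$ to second order and subtract. The zeroth moments differ by $-(8+o(1))\gamma^2\xi$ and the second moments by $o(\gamma^4)$, which gives (9).

Let $H_\theta$ be the binary Rényi entropy of order $\theta$. The left side of (10) equals
$$H_\theta\Big(\frac{1-w}2\Big)-\kappa B,\qquad w=\frac{y-x}{x+y}=\frac u{(x+y)^2}.\tag{11}$$
Uniformly in $\theta\in[\frac12,1]$, we have $H_\theta(\frac{1-w}2)=\ln2-\theta w^2/2+O(w^4)$. Also $\kappa B=(1-\xi)\ln2+\tau B$. This gives (10). ∎

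**Lemma A.5 (A decoy for weak tests).** *Fix $\beta_0\ne0$ and $\eta\in(0,\frac12)$. As $\gamma\to0$, there are channels with $a-b\sim2\gamma$, $a+b\to1$ and $r=\frac{a+b}2+O(\gamma^3)$ such that:*

1. *eventually $\int T_{a,b}\,\omega>\int T_{S_\gamma}\omega$ for all $\omega$ in any fixed family as in Lemma A.4 with $\beta/\beta_0\ge1$;*
2. *$Q(a,b)=\kappa_*+(1-2\eta)P(\beta_0)+o(1)$;*
3. *eventually $r^2x^{-\theta_*}+(1-r)^2y^{-\theta_*}<1$.*

*Proof.* Set $u=\frac43\beta_0\gamma\ln2$. For this $u$, $B$ is continuous in $a-b$, and $B\sim(a-b)^2/2$ when $a-b=O(\gamma)$. So we can choose $a-b\sim2\gamma$ with $\xi=(1-\eta)\frac43\beta_0\gamma u$. Claim 1 follows from (9). These choices also give
$$\xi\ln2-\tfrac12u^2=2\gamma^2(1-2\eta)P(\beta_0).\tag{12}$$

Next, $1-2r=(\lambda_1+\lambda_0)/(\lambda_1-\lambda_0)$, and
$$\tanh\frac{\lambda_1+\lambda_0}2=\frac{(a-b)u}{a(1-a)+b(1-b)},\qquad\tanh\frac{\lambda_1-\lambda_0}2=\frac{a-b}{a(1-b)+b(1-a)}.$$
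Both denominators are $\frac12+O(\gamma^2)$, so $r=\frac{1-u}2+O(\gamma^3)$. By (11), the same estimate holds for $x/(x+y)$. It also holds for $\pi:=x^{\theta_*}/(x^{\theta_*}+y^{\theta_*})$, because $1-\theta_*\asymp\gamma^2$ and $\ln(x/y)=O(\gamma)$.

Averaging the equal quantities $\mathrm{KL}(r\|a)$ and $\mathrm{KL}(r\|b)$ gives
$$\mathrm{KL}(r\|a)=B+\mathrm{KL}\Big(r\,\Big\|\,\frac x{x+y}\Big)=B+O(\gamma^6).$$
Hence $H(r)-\kappa_*\mathrm{KL}(r\|a)=\xi\ln2-\frac12u^2+O(\gamma^4)$. Dividing by $\mathrm{KL}(r\|a)\sim2\gamma^2$ and using (12) gives claim 2.

Finally, (10) with $\tau=0$ and (12) give $x^{\theta_*}+y^{\theta_*}\ge1+c\gamma^4$. The expression in claim 3 equals
$$\frac{1+(r-\pi)^2/(\pi(1-\pi))}{x^{\theta_*}+y^{\theta_*}}\le\frac{1+O(\gamma^6)}{1+c\gamma^4}<1.\qquad∎$$

**Lemma A.6 (No decoy does better).** *Fix a regular $G$, $\eta>0$ and $\sigma\in(0,1)$. Put $x_\sigma=a^\sigma b^{1-\sigma}$ and $y_\sigma=(1-a)^\sigma(1-b)^{1-\sigma}$. For all sufficiently small $\gamma$, every admissible split satisfies $x_\sigma^\theta+y_\sigma^\theta\le1$ in each of the following cases:*

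1. *$\kappa=(1+\eta)\kappa_*/(4\sigma(1-\sigma))$;*
2. *$\sigma=\frac12$ and $\kappa=\kappa_*+P(\alpha)+\eta$.*

*Proof.* Suppose that admissible splits violate the inequality along a sequence $\gamma\to0$. A violation requires $a,b\in(0,1)$. Put $E=1-x_\sigma-y_\sigma$, $\Lambda=\max(|\lambda_0|,|\lambda_1|)$ and $A=\frac{1+|\alpha|}2$. On the support of $T_{a,b}$ we have $\omega_L(v)\le e^{A\Lambda}e^{(\sigma-1/2)v}$. So admissibility, (4) and (6) give
$$e^{A\Lambda}E\ge(8-o(1))\,\sigma(1-\sigma)\gamma^2.\tag{13}$$

We first show that $\Lambda\to0$. Otherwise $\Lambda$ is bounded below along a subsequence. Name the children so that $\Lambda=|\lambda_1|$, and put $\mu=\min(\sigma,1-\sigma)$. The weighted AM–GM inequality for $y_\sigma$ gives
$$E\ge\sigma a+(1-\sigma)b-x_\sigma=x_\sigma\big(\sigma e^{(1-\sigma)\lambda_1}+(1-\sigma)e^{-\sigma\lambda_1}-1\big)\ge c\,x_\sigma e^{\mu\Lambda}.$$
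With (13), this yields $x_\sigma\le CE(E/\gamma^2)^{\mu/A}$. Equivalently, $x_\sigma^\nu\le CE\gamma^{-2(1-\nu)}$ for $\nu=A/(A+\mu)$.

Eventually $\theta\ge\nu$, and convexity in the exponent gives $x_\sigma^\theta\le\theta x_\sigma+\frac{1-\theta}{1-\nu}x_\sigma^\nu$. Also $y_\sigma^\theta\le\theta y_\sigma+1-\theta$. Therefore
$$x_\sigma^\theta+y_\sigma^\theta\le1-(1-\theta)E\big(\kappa-C\gamma^{-2(1-\nu)}\big).$$
Since $\kappa\ge c\gamma^{-2}$, this is eventually at most 1, a contradiction. Hence $\Lambda\to0$, and (13) gives $E\ge(8-o(1))\sigma(1-\sigma)\gamma^2$.

In case 1, it follows that eventually $\kappa E\ge\ln2$. Concavity then gives $x_\sigma^\theta+y_\sigma^\theta\le2^{1-\theta}e^{-\theta E}\le1$, a contradiction.

In case 2, take $a>b$. By (11), the violation says that
$$\ln2\ge H_\theta\Big(\frac{1-w}2\Big)>\kappa B\ge\kappa E\ge(1-o(1))\ln2.$$
So $w\to0$ and $B\sim2\gamma^2$. Hence $u\to0$ and $a-b\sim2\gamma$, and Lemma A.4 applies to the family $\omega_L$. Admissibility, (9) and $|\beta|\le|\alpha|$ give $\xi\le\frac43|\alpha|\gamma|u|+o(\gamma^2+u^2)$. By (10), the violation implies
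$$0<2\sqrt{P(\alpha)}\,\gamma|u|-\tfrac12u^2-2(P(\alpha)+\eta)\gamma^2+o(\gamma^2+u^2).$$
The quadratic form in $(\gamma,|u|)$ is negative definite, which is a contradiction. ∎

## Appendix B: Proofs

### Proof of Lemma 3.1

Let $(a_h,b_h)$ be the channel of test $h$ at the leaf. Apply the weak hypothesis assumption to mixtures of the leaf's two class-conditional distributions. For every $s\in[0,1]$, some $h$ has $sa_h+(1-s)(1-b_h)\ge1-\delta$. By the minimax theorem, some convex combination $(\bar a,\bar b)$ of the channels has $\bar a\ge1-\delta$ and $\bar b\le\delta$. With $w=2\gamma/(\bar a-\bar b)\le1$,
$$S_\gamma=w(\bar a,\bar b)+(\delta-w\bar b)(1,1)+(\delta-w(1-\bar a))(0,0)$$
is a convex combination. By (2), $D_L$ is convex and nonnegative, and it vanishes at $(0,0)$ and $(1,1)$. Hence $D_L(S_\gamma)\le D_L(\bar a,\bar b)\le\max_hD_L(a_h,b_h)$. ∎

### Proof of Proposition 3.2

Take the ideal instance with a balanced root and no decoys. After deleting repeated tests, every split of every tree has channel $S_\gamma$. The argument leading to (8) therefore applies to every tree, with $(a,b)=S_\gamma$. Lemma A.2 gives the lower bound $Q(S_\gamma)=\kappa_*$.

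Now let $|\alpha|<1$. By (1) and (5), $\Gamma\le4zW(L)/(1-|\alpha|)$. With (6), the fraction of a leaf's impurity that remains after the split $S_\gamma$ is at most the second expression in $\varrho$. It is also at most the first. Indeed, each child has $z$ multiplied by $e^{-B_\gamma}/2$, and by (1) and (5) a shift of $L$ by $\pm\lambda$ multiplies $\Gamma/z$ by at most $e^{|\alpha|\lambda/2}$.

So the children of an admissible split satisfy $\Gamma_0+\Gamma_1\le\varrho\Gamma$. For $\kappa=\ln2/\ln(1/\varrho)$, concavity gives
$$\Gamma_0^\theta+\Gamma_1^\theta\le2^{1-\theta}\varrho^\theta\Gamma^\theta=\Gamma^\theta.$$
Lemma A.1 applies with $\phi=\Gamma^\theta$. For $\alpha=0$ we have $\varrho=e^{-B_\gamma}$, so $\kappa=\kappa_*$. ∎

### Proof of Theorem 3.3

*Any criterion, small $\gamma$.* Since $W$ is not constant, there are $\beta_0\ne0$ and an interval $U=[L_0-\rho,L_0+\rho]$ on which $\beta/\beta_0\ge1$. Take the decoy of Lemma A.5 with $\eta=\frac14$. Fix any $\gamma$ small enough that:

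- $\lambda$, $|\lambda_0|$ and $|\lambda_1|$ are at most $\rho$;
- the decoy has larger gain than $S_\gamma$ throughout $U$;
- $V:=r^2x^{-\theta_*}+(1-r)^2y^{-\theta_*}<1$.

Consider the ideal instance with root log-odds $L_0$. Every split uses a new decoy or a new symmetric test, and the latter occurs only at $L\notin U$. Choose $R>2\rho$ with $(1-2\rho/R)^2>V$, and define
$$f(L)=\big(1-|L-L_0|/R\big)_+,\qquad\phi_\theta=z^\theta f(L)^2.$$

For a decoy split, Cauchy–Schwarz gives
$$x^{\theta_*}f(L+\lambda_1)^2+y^{\theta_*}f(L+\lambda_0)^2\ge V^{-1}\big(rf(L+\lambda_1)+(1-r)f(L+\lambda_0)\big)^2.$$
If $L\notin U$, all three log-odds lie on one side of $L_0$, where $f$ is convex. The bracket is then at least $f(L)$ by the definition of $r$. If $L\in U$, the bracket is at least $1-2\rho/R$, while $f(L)\le1$. In both cases the children's total $\phi_{\theta_*}$ is at least $(1-2\rho/R)^2/V>1$ times the parent's.

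For a symmetric split, $x^{\theta_*}=y^{\theta_*}=\frac12$. If $f=f(L)>0$, the children have values $f+\lambda/R$ and $(f-\lambda/R)_+$. Their mean square is $f^2+(\lambda/R)^2$ if $f\ge\lambda/R$, and at least $2f^2$ otherwise. So the corresponding factor is at least $1+(\lambda/R)^2$.

Both factors exceed 1 uniformly in $L$. Hence there is $\theta>\theta_*$ for which no split of the run decreases $\sum\phi_\theta$. On the support of $f$ we have $z\le Cm$. After $N$ steps, Hölder's inequality gives
$$c\le\sum\phi_\theta\le C\sum m^\theta\le C(N+1)^{1-\theta}\,\text{error}^{\theta}.$$
By Lemma A.2, $\kappa_G\ge\theta/(1-\theta)>\kappa_*$.

*Regular criteria, every $\gamma$.* Here $\alpha\ne0$, since otherwise $\beta\equiv0$. The function $Q$ is smooth and invariant under $(a,b)\mapsto(1-b,1-a)$, so its derivative at $S_\gamma$ in the direction $(1,1)$ is zero. Its gradient is nonzero, because $Q(S_\gamma)=\kappa_*(\gamma)$ has nonzero derivative in $\gamma$. On the other hand, (3) and (4) give
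$$(\partial_a+\partial_b)D^\alpha(S_\gamma)=-4\int_0^\lambda\sinh\frac v2\,\sinh\frac{\alpha v}2\,dv\ne0.$$
The two gradients are therefore linearly independent. So some nearby channel has both $D^\alpha(a,b)>D^\alpha(S_\gamma)$ and $Q(a,b)>\kappa_*$, and Lemma A.3 applies. ∎

### Proof of Theorem 4.1

The case $\alpha=0$ is Proposition 3.2, so let $\alpha\ne0$. In each part we let $\gamma\to0$ and then $\eta\to0$.

*Lower bounds.* Apply Lemma A.5 with $\beta_0=\alpha$ and $\omega(v)=e^{\alpha v/2}$. By (4) and Lemma A.3,
$$\kappa_G\ge Q=\kappa_*+(1-2\eta)P(\alpha)+o(1).$$
If $\alpha<0$, take $s=ka+(1-k)b=\frac{a+b}2+\alpha\frac{a-b}2$, which is eventually less than $r$. Then $H(s)\to\ln2$ and
$$A(s)-H(s)\sim2k(1-k)(a-b)^2\sim2(1-\alpha^2)\gamma^2.$$
Since $Q\sim\ln2/(2\gamma^2)$, the second bound in Lemma A.3 equals $1+Q-(1-\alpha^2)+o(1)=Q+\alpha^2+o(1)$.

*Upper bound for $\alpha>0$.* Let $\kappa=\kappa_*+P(\alpha)+\eta$. By Lemma A.6, admissible splits do not increase $\sum z^\theta$. Since $W$ is bounded, $W\le CW^{1-\theta}$. For small $\gamma$ we have $\alpha(1-\theta)<1$, so (1) and (5) give $\Gamma\le CzW(L)^{1-\theta}$. This is (7) for $\phi=z^\theta$, and Lemma A.1 gives $\kappa_G\le\kappa$.

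*Upper bound for $\alpha<0$.* Keep the same $\kappa$, and let $\kappa'=(1+\eta)\kappa_*/(1-\alpha^2)$ with corresponding $\theta'$. By Lemma A.6 with $\sigma=k$ and $\sigma=1-k$, admissible splits do not increase the sum of
$$\phi=(p^kn^{1-k})^{\theta'}+(p^{1-k}n^k)^{\theta'}.$$
Condition (7) holds with $\theta'$, because $\Gamma\le CzW(L)\asymp m^kM^{1-k}$. Lemma A.1 gives $I_N=O(N^{-1/\kappa'})$. So one of the steps $N+1,\dots,2N$ has gain $g\le I_N/N=O(N^{-1/\theta'})$.

Since $W$ is bounded below, Lemma 3.1 and (6) show that every leaf has $z\le Cg$ just before that step. Lemma A.6 also gives $\sum z^\theta\le1$. The error is then at most
$$\sum z\le(Cg)^{1-\theta}=O(N^{-(1-\theta)/\theta'}).$$
Therefore
$$\kappa_G\le\frac{\theta'}{1-\theta}=1+\kappa-\frac{1+\kappa}{1+\kappa'}=\kappa+1-\frac{1-\alpha^2}{1+\eta}+o(1).\qquad∎$$

### Proof of Theorem 4.2

Part 1 follows from Proposition 3.2, since $B_\gamma-|\alpha|\lambda/2\sim(1-|\alpha|)B_\gamma$.

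Let $\alpha\ge1$ and put $J(v)=e^{-v/2}W(v)$. Then $J(v)\asymp e^{(k-1)v}$ on any half-line $(-\infty,v_0]$, and $J$ is integrable on $[0,\infty)$. By symmetry and homogeneity, it suffices to analyze a split at a leaf $(p,n)=(s,1)$ with $s\le1$, using a channel with $a\ge b$. By (3), its gain is
$$\int_{\ln s}^\infty(as-be^v)_+J(v)\,dv+\int_{-\infty}^{\ln s}\big((1-b)e^v-(1-a)s\big)_+J(v)\,dv.\tag{14}$$
The second integral lies in $[0,Cs^k]$. By (1), we always have $\Gamma\ge cm$. We also have $\Gamma\le Cm(1+\ln\frac Mm)$ if $\alpha=1$, and $\Gamma\le Cm$ if $\alpha>1$.

Both upper bounds use $\phi=m^\sigma M^{\theta-\sigma}$ with $0<\sigma<\theta<1$. Write $\phi_0,\phi_1$ for its values at the children, and put $M_1=\max(as,b)$. Then
$$\frac{\phi_0+\phi_1}\phi\le(1-a)^\sigma+a^\sigma M_1^{\theta-\sigma}\le1-\sigma a+a^\sigma M_1^{\theta-\sigma}.\tag{15}$$

*Part 2, lower bound.* Fix $a\in(0,1)$ and let $b=e^{-(K+1)/a}$. Then
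$$\mathrm{KL}(a\|b)\ge K+1-\ln2>\mathrm{KL}(1-\delta\|\delta).$$
As $K\to\infty$, we have $r\sim a|\ln(1-a)|/K$. So $H(r)\sim r\ln K$ and $\mathrm{KL}(r\|a)\to|\ln(1-a)|$. Lemma A.3 gives $\kappa_G\ge(a-o(1))\ln K/K$. Now let $a\to1$.

*Part 2, upper bound.* Scale $G$ so that $J(-\infty)=1$. Since $\beta\le1$, $J$ is nonincreasing, so $J\le1$. Fix $\eta>0$, and then $\zeta>0$ with $(1+\eta)(1-3\zeta)\ge1$. Set
$$\sigma=\frac{\eta\ln K}K,\qquad\theta=\frac{(1+2\eta)\ln K}K.$$
For each fixed $\gamma$, condition (7) holds because $\phi\cdot(zW)^{1-\theta}\asymp m(M/m)^{\theta-\sigma}$. It remains to show that admissible splits do not increase $\phi$ when $K$ is large.

Suppose first that $s\ge\delta^{1-\zeta}$. The split $S_\gamma$ leaves impurity at most $2\Gamma(\delta,1)\le C\delta K$, and so does every admissible split. Each child therefore has $m\le C\delta K$ and $M\le1$. Since $\sigma K\to\infty$,
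$$\frac{\phi_0+\phi_1}\phi\le2(CK\delta^\zeta)^\sigma\to0.$$

Suppose instead that $s<\delta^{1-\zeta}$. On the interval $[\ln s,\ln s+(1-2\zeta)K]$ we have $v\le-\zeta K$ and $\delta e^v\le s\delta^{2\zeta}$. By (14), $S_\gamma$ has gain at least $(1-2\zeta-o(1))Ks$. By (14) again, the channel $(a,b)$ has gain at most $s(a\ln(a/M_1)+C)$. Admissibility thus forces $M_1\le e^{-(1-3\zeta)K/a}$. Consequently,
$$M_1^{\theta-\sigma}\le K^{-1/a}\le a/K\le\sigma a,$$
and (15) is at most 1.

Lemma A.1 gives $\kappa_G\le(1+2\eta+o(1))\ln K/K$. Now let $\eta\to0$.

*Part 3, lower bound.* Fix $\gamma$. Take the ideal instance with small root odds $s_0$ and decoy $(a,0)$. At a leaf with $p/n\le s_0$, (5) and (6) bound the gain of $S_\gamma$ by $Cps_0^{k-1}$. By (14), the decoy gains at least $ap\int_0^\infty J$. With $a=C's_0^{k-1}$ and $C'$ a large constant, the algorithm therefore uses only decoys.

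There is then always exactly one impure leaf, and the error after $N$ steps is $(1-a)^Ns_0/(1+s_0)$. This is at least $s_0/4$ for $N\le1/(2a)$. Lemma A.2 and $s_0\to0$ give $\kappa_G\ge k-1=\frac{\alpha-1}2$.

*Part 3, upper bound.* Fix $\theta\in(1-1/k,1)$ and let $\sigma=1-k(1-\theta)\in(0,\theta)$. Then $\phi\cdot(zW)^{1-\theta}\asymp m$, so (7) holds.

The split $S_\gamma$ leaves impurity at most $C\delta$. So each child of an admissible split has $m\le C\delta$ and $M\le1$, and $\phi_0+\phi_1\le2(C\delta)^\sigma$. This is at most $\phi=s^\sigma$ whenever $s\ge C_1\delta$, for a constant $C_1$ independent of $\delta$.

Suppose instead that $s<C_1\delta$. Restrict the first integral in (14) to $[\ln(s/\delta)-2,\ln(s/\delta)-1]$. For small $\delta$, this shows that $S_\gamma$ has gain at least $cs^k\delta^{1-k}$. The channel $(a,b)$ has gain at most
$$Cas\min(as/b,1)^{k-1}+Cs^k=Cs^k\big(a^kM_1^{1-k}+1\big).$$
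For small $\delta$, admissibility thus forces $M_1\le C\delta a^{k/(k-1)}$. Since $\theta-\sigma=(k-1)(1-\theta)$,
$$a^\sigma M_1^{\theta-\sigma}\le(C\delta)^{\theta-\sigma}a\le\sigma a,$$
and (15) is at most 1.

By Lemma A.1, $\limsup_{\gamma\to1/2}\kappa_G\le\theta/(1-\theta)$. Letting $\theta$ decrease to $1-1/k$ gives the bound $k-1$. ∎
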